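\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\df}{d_{\mathrm{form}}}
\DeclareMathOperator{\rank}{rank}

\title{Finite Fibers and Two-Snapshot Recovery\\ for Spherical Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why do the edge lengths of a tree, together with their rates of change,
locally determine a spherical formation? Bailey proved that, for $n\ge3$
points under complete consensus, these data have generic rank $2n-3$ for
every labeled tree. He deduced local recovery from two zero-dimensional
persistence diagrams. We give a short proof of the rank theorem that
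constructs no witness configuration and computes no derivative. It rests on
one identity: four vectors in $\R^3$ have zero Gram determinant. The proof
also yields a stronger, global statement. Among configurations in which no
point is parallel to the sum of all the points, the data leave only finitely
many possibilities up to rotation. Two-snapshot recovery and its
$\Theta(1/|h|)$ conditioning follow at their original strength.
\end{abstract}

\section{Introduction}
A persistence diagram compresses a point cloud, and many different clouds
share the same diagram. If the points move according to a known law, a later
diagram may separate clouds that an earlier one confuses. Bailey
\cite{bailey} showed that this happens, locally and generically, for
consensus on the sphere. This paper gives a simpler proof of his theorem.

\subsection{What a single diagram leaves undetermined}
Up to rotation and relabeling, $n$ points on the unit sphere have $2n-3$
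degrees of freedom. Their zero-dimensional diagram records only the $n-1$
edge lengths of a minimum spanning tree (MST). The rates of change of these
lengths provide $n-1$ more numbers. The difficulty is to show that they
account for the missing $n-2$ degrees of freedom, whatever the shape of the
tree.

\subsection{The model and the main results}
The points $p_0,\dots,p_{n-1}\in\Sph$, with $n\ge3$, evolve by
\begin{equation}\label{eq:flow}
 \dot p_i=S-s_ip_i,\qquad S=\sum_k p_k,\qquad s_i=p_i\cdot S.
\end{equation}
Their inner products $q_{ij}=p_i\cdot p_j$ therefore satisfy
\begin{equation}\label{eq:qdot}
 \dot q_{ij}=(1-q_{ij})(s_i+s_j).
\end{equation}
Thus the lengths and rates along a tree amount to the numbers $q_{ij}$ and
$s_i+s_j$ on its edges. We prove two statements about these data.
\begin{enumerate}
\item \textbf{Finite fibers, and hence generic rank.}
The sums $s_i+s_j$ determine every $s_i$ in terms of the single unknown
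$x=s_0$. The inner products are then found from quadratic equations whose
coefficients stay bounded as $x\to\infty$. The equation $x=\sum_kq_{0k}$
has an unbounded left side and a bounded right side, which forces $x$ into
a finite set. Theorem~\ref{thm:rank} makes this precise, and
\cite[Theorem~3.1]{bailey} follows at once.
\item \textbf{Recovery and conditioning.}
Theorem~\ref{thm:rate} derives local recovery from two diagrams taken a
short time $h$ apart, with optimal inverse constant of order $1/|h|$.
This is \cite[Corollary~3.5 and Theorem~4.1]{bailey}, with the same
explicit upper bound.
\end{enumerate}

\subsection{Relation to prior work}
The model, the tree observation map, and the rank and recovery theorems are
due to Bailey \cite{bailey}, whose proof is the only earlier one we know.
For each tree he builds a witness, with a leaf at the pole and the other
vertices on the equator. He differentiates the observations there in
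tangent frames, removes rotations in two stages, and solves the resulting
linear equations. He then augments the Jacobian by the sphere constraints
and uses analyticity of a minor to pass from the witness to a dense set.
Here one quadratic relation, valid on a whole fiber, replaces all these
steps. We share with his proof the observation that the sums $s_i+s_j$
propagate along the tree. In Section~\ref{sec:rate}, the upper bound follows
his difference-quotient argument. The lower bound uses one fixed pair of
formations in place of his limiting argument.

The method adapts ideas from the study of flexible polyhedra. Connelly
analyzed suspensions by treating one unobserved length as an independent
variable in a closing equation \cite{connelly}; see also
\cite[\S2]{alexandrov}. The proofs of the bellows conjecture use
Cayley--Menger determinants to obtain a monic equation, and hence finitely
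many values, for the volume \cite{sabitov,csw}. The use of constant rank to
compare actual and infinitesimal motions is standard from Asimow and Roth
\cite{asimow}. No theorem from these papers, or from \cite{bailey}, is
assumed below.

\subsection{Scope and organization}
Section~\ref{sec:setting} fixes conventions. Section~\ref{sec:structural}
proves the structural theorem, for which only Section~\ref{sec:orbits} is
needed. Section~\ref{sec:rate} treats two snapshots, and
Section~\ref{sec:scope} describes the limits of the argument. We do not
revisit the numerical certificates of \cite{bailey}.

\section{Configurations, formations, and diagrams}\label{sec:setting}
\subsection{Rotation orbits}\label{sec:orbits}
Put $\mathcal C_n=(\Sph)^n$ and
\[
 \Omega=\{p\in\mathcal C_n: p_j\times S\ne0\text{ for every }j\}.
\]
This set is rotation invariant and open. It is dense, since a small
perturbation makes $p_j\times S=p_j\times\sum_{k\ne j}p_k$ nonzero.
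The points of a configuration $p\in\Omega$ are not all parallel, so its
$\SO$-orbit is a compact three-dimensional submanifold, with tangent space
\[
 \mathcal R_p=\{(\omega\times p_i)_i:\omega\in\R^3\}.
\]

We use two textbook facts. First, configurations with the same Gram matrix
$(q_{ij})$ differ by an orthogonal map, so they form at most two rotation
orbits. Second, if a smooth map $F$ has constant rank near $p$, then its
fiber through $p$ is locally a submanifold with tangent space $\ker DF(p)$
\cite[Theorems~4.12 and~5.12]{lee}.

\subsection{Regular formations and their diagrams}
A \emph{formation} is a configuration modulo rotations and permutations.
The distance between formations is
\[
 \df([p],[r])=\min_{Q\in\SO,\ \pi\in\mathfrak S_n}\
       \max_i\,\arccos(Qp_i\cdot r_{\pi(i)}).
\]
The flow $\varphi_h$ of \eqref{eq:flow} commutes with both symmetries, so it
acts on formations.

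Call $p$ \emph{regular} if its pairwise geodesic distances are distinct and
lie in $(0,\pi)$. This is an open dense condition. A symmetry of a regular
$p$ preserves each pair of indices, hence each index, and is therefore
trivial. Near $[p]$ the formations thus form a manifold of dimension $2n-3$
with tangent space $T_p\mathcal C_n/\mathcal R_p$. A smooth chart lifts
locally to $\mathcal C_n$, so on a small chart ball there is a constant $L$
with
\begin{equation}\label{eq:chart}
 \df(u,v)\le L\|u-v\|_2.
\end{equation}

Let $D_0(p)$ be the zero-dimensional Vietoris--Rips diagram, with each edge
entering at half its length. By Kruskal's algorithm it consists of one
essential class and $m=n-1$ points $(0,H_e)$, where
$H_e=\frac12\arccos q_e$ and $e$ runs over the MST. Let $H(p)\in\R^m$ list
these deaths in increasing order. Near a regular $p$ the MST and the order
of its edges do not change, so $H$ is smooth. For $u,v$ close enough to
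$[p]$, the bottleneck distance is
\begin{equation}\label{eq:matching}
 d_B(D_0(u),D_0(v))=\|H(u)-H(v)\|_\infty.
\end{equation}
Indeed, the cost of the order-preserving matching tends to zero as
$u,v\to[p]$. Every other matching pairs deaths of different index or uses
the diagonal, so its cost stays bounded away from zero.

\section{The structural theorem via finite fibers}\label{sec:structural}
For a tree $T$ on $\{0,\dots,n-1\}$, define
\[
 F_T:\mathcal C_n\to\R^{2n-2},\qquad
 F_T(p)=(q_{jk},\,s_j+s_k)_{\{j,k\}\in E(T)}.
\]
Part (b) of the following theorem is Bailey's rank theorem.

\begin{theorem}[Finite fibers and generic rank]\label{thm:rank}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] For every tree $T$, each fiber of $F_T|_\Omega$ is a finite
union of rotation orbits.
\item[(b)] There is an open dense set $\mathcal U_n\subset\mathcal C_n$ on
which, for every tree $T$,
\[
 \ker DF_T(p)=\mathcal R_p,\qquad \rank DF_T(p)=2n-3.
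\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Work on one nonempty fiber and put $x=s_0$. Since $s_j+s_k$ is constant
for each edge, every $s_j$ is $\pm x$ plus a constant, and
$\|S\|^2=\sum_js_j$ is affine in $x$. For any vertex $i$ and edge
$\{j,k\}$, the vectors $p_i,p_j,p_k,S$ are linearly dependent, so
\[
 \det\begin{pmatrix}
 1&q_{ij}&q_{ik}&s_i\\
 q_{ij}&1&q_{jk}&s_j\\
 q_{ik}&q_{jk}&1&s_k\\
 s_i&s_j&s_k&\|S\|^2
 \end{pmatrix}=0.
\]
Here $q_{jk}$ is constant. Read this as a quadratic equation for $q_{ik}$.
Its coefficients have degree at most two in $x$, because $x$ occurs only in
the last row and column. The leading coefficient is $s_j^2-\|S\|^2$. It has
degree exactly two in $x$, and on the fiber it equals
$-\|p_j\times S\|^2\ne0$. Dividing by it gives
\begin{equation}\label{eq:quadratic}
 q_{ik}^2+a(q_{ij})\,q_{ik}+b(q_{ij})=0.
\end{equation}
The polynomials $a,b$, which depend on $i,j,k$, have coefficients in the
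ring $A$ of rational functions of $x$ that are bounded as $x\to\infty$ and
have no pole on the fiber.

Root $T$ at $0$. The polynomial $z-1-\sum_{k\ne0}q_{0k}$ is monic in $z$
and, on the fiber, vanishes at $z=x$. Eliminate the variables $q_{0k}$ from
it one at a time, children before parents. To remove $q_{0k}$, take
\eqref{eq:quadratic} with $i=0$ and $j$ the parent of $k$, substitute each
of its two roots for $q_{0k}$, and multiply the results. The product is
symmetric in the roots, so it is a polynomial over $A$ in $z$ and the
remaining variables. It is still monic in $z$. It still vanishes at $z=x$,
because one root is the true value of $q_{0k}$. We end with
\begin{equation}\label{eq:monic}
 x^N+r_1(x)x^{N-1}+\dots+r_N(x)=0,\qquad r_1,\dots,r_N\in A.
\end{equation}
The left side is a rational function that grows like $x^N$, so it has
finitely many zeros. Hence $x$ takes finitely many values on the fiber. So
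does every $q_{ik}$, by \eqref{eq:quadratic} applied along the path from
$i$ to $k$, starting with $q_{ii}=1$. There are thus finitely many Gram
matrices, and finitely many orbits.

(b) The rank of a smooth map is locally constant on an open dense set,
since within any nonempty open set it attains its largest value on an open
subset. Let $\mathcal U_n$ be the intersection of $\Omega$ with these sets
for the finitely many maps $F_T$. At $p\in\mathcal U_n$, the fiber of $F_T$
has tangent space $\ker DF_T(p)$. By (a) and compactness of orbits, the
fiber coincides near $p$ with the orbit of $p$, whose tangent space is
$\mathcal R_p$.
\end{proof}

\begin{remark}[The role of infinity]
Actual configurations have $|x|\le n$, and no limit of configurations is
taken. Large values of $x$ serve only to show that the rational function
in \eqref{eq:monic} is not identically zero.
\end{remark}

\subsection{From tree data to persistence}
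Let $\dot H$ denote the derivative of $H$ along the flow, and put
$J=(H,\dot H)$.

\begin{corollary}[Deaths and their rates]\label{cor:jet}
At every regular $p\in\mathcal U_n$, the differential of $J$ on the
formation space is injective. Moreover, the regular configurations in
$\Omega$ with any prescribed value of $J$ represent finitely many
formations.
\end{corollary}
\begin{proof}
For an MST edge $e=\{j,k\}$ we have $0<H_e<\pi/2$, and \eqref{eq:qdot} gives
\[
 q_{jk}=\cos 2H_e,\qquad s_j+s_k=-2\dot H_e\cot H_e.
\]
Once the MST $T$ and the order of its edges are fixed, $J$ and $F_T$
therefore differ by a diffeomorphism of their targets.
Theorem~\ref{thm:rank}(b) gives the first claim. Part (a) gives the second,
since there are finitely many trees and edge orders.
\end{proof}

\section{Two snapshots and their conditioning}\label{sec:rate}
Compare two formations through their diagrams at times $0$ and $h$ by
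\[
 \Delta_h(u,v)=\max_{t\in\{0,h\}}
       d_B\bigl(D_0(\varphi_tu),D_0(\varphi_tv)\bigr).
\]

\begin{theorem}[Local recovery with sharp order]\label{thm:rate}
Let $p\in\mathcal U_n$ be regular. Take a chart about $u_0=[p]$ satisfying
\eqref{eq:chart}, and let $\sigma>0$ be the least singular value of
$DJ(u_0)$. There are a chart ball $U$ about $u_0$ and $h_0>0$ such that
\begin{equation}\label{eq:upper}
 \df(u,v)\le\frac{2L\sqrt m}{\sigma}\sqrt{1+\frac4{h^2}}\;\Delta_h(u,v)
 \qquad(u,v\in U,\ 0<|h|<h_0).
\end{equation}
In particular, the two diagrams determine the formation within $U$. The
least constant $K_h$ with $\df\le K_h\Delta_h$ on $U$ is $\Theta(1/|h|)$ as
$h\to0$.
\end{theorem}

\begin{proof}
For $(h,u)$ near $(0,u_0)$, write
\[
 H(\varphi_hu)=H(u)+hB_h(u),\qquad
 B_h(u)=\int_0^1\dot H(\varphi_{\tau h}u)\,d\tau.
\]
The map $J_h=(H,B_h)$ is jointly smooth in $(h,u)$, and $J_0=J$. Choose $U$
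and $h_0$ so that, for $|h|<h_0$, equation \eqref{eq:matching} applies at
both times and $\|DJ_h-DJ(u_0)\|\le\sigma/2$ on $U$. The mean value
inequality for $u\mapsto J_h(u)-DJ(u_0)u$ gives
\begin{equation}\label{eq:bilip}
 \tfrac\sigma2\|u-v\|_2\le\|J_h(u)-J_h(v)\|_2\le C\|u-v\|_2,
\end{equation}
where $C=\|DJ(u_0)\|+\sigma/2$. By \eqref{eq:matching}, each entry of
$H(u)-H(v)$ has size at most $\Delta_h(u,v)$, and each entry of
$B_h(u)-B_h(v)$ has size at most $2\Delta_h(u,v)/|h|$. Together with
\eqref{eq:chart}, this proves \eqref{eq:upper}.

For the lower bound, choose a leaf $i$ of the MST, with neighbor $j$, and
turn $p_i$ slightly about the axis $p_j$. The tree lengths do not change.
For any third vertex $k$, the product $q_{ik}$ is a nonconstant sinusoid in
the turning angle, since neither $p_i$ nor $p_k$ is parallel to $p_j$. The
pair distances of $p$ are distinct, so relabeling cannot undo a small change
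in $q_{ik}$. We obtain a fixed $v\in U$ with $v\ne u_0$ and $H(v)=H(u_0)$.
By \eqref{eq:matching} and \eqref{eq:bilip},
\[
 \Delta_h(u_0,v)=|h|\,\|B_h(u_0)-B_h(v)\|_\infty\le C|h|\,\|u_0-v\|_2.
\]
Since $\df(u_0,v)>0$ does not depend on $h$, we have $K_h\ge c/|h|$ for some
$c>0$.
\end{proof}

\section{Discussion, obstructions, and scope}\label{sec:scope}
\paragraph{Fibers outside $\Omega$.}
Theorem~\ref{thm:rank}(a) does not extend to all of $\mathcal C_n$, even if
$S\ne0$ is assumed. Take a star with center $p_0=e_3$ and four leaves
$\pm y,\pm y'$ on the equator. Then $S=e_3$, and every edge has $q_{0k}=0$
and $s_0+s_k=1$, while $y\cdot y'$ varies freely.

\paragraph{Rank inside $\Omega$.}
The set $\Omega$ is explicit and independent of the tree, but the rank can
drop within it. At an equatorial configuration, all vertical velocities
preserve every $q_{ij}$ to first order. Together with rotation about the
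pole they span a subspace of dimension $n+1$ in $\ker DF_T$. If such a
configuration lies in $\Omega$, part (a) shows that its orbit is
nevertheless isolated in its fiber.

\paragraph{Remaining ambiguity.}
Finiteness is not uniqueness. As noted in \cite{bailey}, a configuration
and its mirror image have the same diagrams at all times. The global
statement of Corollary~\ref{cor:jet} concerns deaths and their exact rates,
whereas recovery from two snapshots remains local. Finally, our argument
exhibits no particular nonzero minor. Bailey's witness provides one, and
his interval criterion provides numerical neighborhoods and delays at a
given reference formation.

\end{document}
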